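# Non-convex scenario certification without finding a support set, with application to system identification

Claude

*Autonomous unpublished manuscript*

**Abstract— In non-convex scenario optimization with $N$ i.i.d. scenarios, a solution is certified through a support set, that is, a sub-sample that reproduces it. The smallest support set gives the best such certificate. We show that this set can be out of reach while its certificate is not. With an exact solver used as a black box, order $2^k$ calls may be needed to find any support set of size below $N/2$, even though one of size $k$ exists. Yet, for every exact solver, a randomized procedure attains the Garatti–Campi certificate of the smallest support set, to any fixed accuracy and at confidence $1-\beta$, with a number of calls polynomial in $N$ and $1/\beta$. Its output remains valid for any deterministic solver that returns feasible points. A power of $1/\beta$ is unavoidable for black-box procedures: as $\beta\to0$ with $\ln\ln N\ll\ln(1/\beta)\ll k\ll N$, the best worst-case certificate obtainable with $\beta^{-a}$ calls lies between $\max\{1,1/a-1\}$ and $\max\{1,1/a\}$ times $k/N$. The lower bounds already hold in the identification of interval predictor models.**

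## I. INTRODUCTION

An Interval Predictor Model (IPM), [4], associates an interval of outputs with each input. Given independent and identically distributed (i.i.d.) observations $(u(i),y(i))$, an IPM of constant width is identified by solving

$$
\min_{g\in\mathcal G,\ h\ge0} h\quad\text{subject to } |y(i)-g(u(i))|\le h,\quad i=1,\dots,N, \tag{1}
$$

where $\mathcal G$ is a class of central lines. For tunable sinusoids or neural networks, (1) is not convex and the guarantees of [5] do not apply. Campi, Garatti and Ramponi, [7], [8], showed how to certify the solution nonetheless. One looks for a *support set*, a sub-sample from which the solver returns the same solution, and converts its size into a bound on the probability of a wrong prediction.

The conversion is by now well understood. For a class of solvers that includes exact minimization, Campi and Garatti, [6], [11], obtained a bound close to $k/N$, where $k$ is the size of the smallest support set. Their bound is tight, [15], [3], and Calafiore, [3], has computed the exact worst-case error probability, under exact minimization, of every certificate that is a nondecreasing function of $k$.

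To use these results, however, one must first find a small support set. The greedy algorithm of [7] finds an irreducible one, which may be far from the smallest. Already with finitely many decisions, finding the smallest is a set covering problem, [3, Example 2]. This obstacle has motivated dedicated algorithms, [12], and methods for special constraint structures, [10]. It leaves a basic question open: how much of the non-convex theory can be obtained with a limited number of solver calls?

This paper shows that the search can be bypassed. For exact solvers, the certificate of the smallest support set is attained with polynomially many calls in $N$ and $1/\beta$, where $1-\beta$ is the confidence (Theorem 1). When $k$ is neither very small nor above $N/4$, its leading term is attained with a number of calls that grows only polylogarithmically in $N$ (Theorem 2). In contrast, finding any useful support set can take exponentially many calls in $k$ (Theorem 3). The explanation is that a small support set can only be hidden by an abundance of larger ones, and this abundance is itself evidence of reliability.

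We also identify a price. Support-size bounds have order $(k+\ln(1/\beta))/N$, so that very high confidence is usually regarded as almost free. With $Q$ black-box calls, and in the regime of Corollary 1, the best worst-case certificate has instead order

$$
\frac kN\,\max\Big\{1,\ \frac{\ln(1/\beta)}{\ln Q}\Big\}.
$$

Two ingredients are borrowed. The use of omitted scenarios as implicit validation data underlies [14], [5], [7] and [2], and our weighting of sub-sample sizes is that of [6]. The sampling scheme is a particle method, in the tradition of Knuth's estimator, [13], and of "go with the winners" algorithms, [1]; its unbiasedness is standard, [9]. The contributions here are the worst-case analysis of the resulting certificate and the lower bounds.

Our lower bounds concern procedures that access the problem only through the solver, so knowledge of the model class may allow one to do better. The upper and lower bounds of Corollary 1 differ by at most a factor of two, and we do not close this gap. Constants have not been optimized.

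Section II states the results, Section III proves them, and Section IV returns to identification.

## II. CERTIFICATION BY SOLVER CALLS

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent scenarios with common distribution $\mathsf P$ on a space $\Delta$, and write $[N]=\{1,\dots,N\}$. We are given a set $\mathcal X$ of decisions, a cost $f:\mathcal X\to\mathbb R$ and, for each $\delta$, a set $\mathcal X_\delta\subseteq\mathcal X$. For $I\subseteq[N]$, consider

$$
\min_{x\in\mathcal X}f(x)\quad\text{subject to } x\in\mathcal X_{\delta^{(i)}},\ i\in I. \tag{2}
$$

A solver $\mathcal A$ maps the list $(\delta^{(i)})_{i\in I}$ to a decision $x_I$, and we set $x_N^*=x_{[N]}$. All maps and events are assumed measurable.

*Assumption 1:* The solver is deterministic, and $x_I\in\mathcal X_{\delta^{(i)}}$ for all $i\in I$. ■

We call $\mathcal A$ *exact* if it always returns a minimizer of (2), with ties broken by a fixed total order on $\mathcal X$.

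*Definition 1:* The *violation probability* of $x$ is $\mathsf V(x)=\mathsf P\{\delta:x\notin\mathcal X_\delta\}$. ■

*Definition 2:* A set $I\subseteq[N]$ is a *support set* if $x_I=x_N^*$. It is *stable* if all its supersets are support sets too. The size of the smallest stable support set is denoted by $s_N^*$. ■

For an exact solver, adding constraints that the solution satisfies does not change it. Hence every support set is stable, and $s_N^*$ is simply the size of the smallest one. The set returned by the incremental procedure of [7, Section IV] is also stable, provided that ties go to the lowest index.

Our benchmark is the following. Fix $\beta\in(0,1)$, let $\varepsilon(N)=1$ and, for $k<N$, let $\varepsilon(k)$ be the solution in $(0,1)$ of

$$
\frac\beta N\sum_{m=1}^{N-k}\frac{\binom{N-m}{k}}{\binom Nk}\,(1-\varepsilon)^{-m}=1. \tag{3}
$$

For exact solvers, $\mathsf P^N\{\mathsf V(x_N^*)>\varepsilon(s_N^*)\}\le\beta$, see [6], [11]. Moreover, $\varepsilon(k)\ge k/N$, and $\varepsilon(k)\sim k/N$ when $k\to\infty$ with $\ln(1/\beta)=o(k)$, see [6].

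*Definition 3:* A *black-box procedure* knows $N$, $\beta$ and $f(x_N^*)$, and makes adaptive calls to the solver, possibly using independent randomness $\omega$. A call submits a set $I\subseteq[N]$. It reveals whether $x_I=x_N^*$, the cost $f(x_I)$, and which of the $N$ scenarios $x_I$ violates. A procedure with output $\hat\varepsilon\in[0,1]$ is *valid* if

$$
\Pr\{\mathsf V(x_N^*)>\hat\varepsilon\}\le\beta \tag{4}
$$

for every $\mathsf P$ and every program with an exact solver. ■

Here $\Pr$ refers jointly to the scenarios and to $\omega$. We write $\Pr_\omega$ when the scenarios are fixed. The greedy algorithm of [7] is a black-box procedure with $N$ calls.

The procedure we propose has three positive integer parameters: a block size $b$, a number of stages $L$, and a population size $M$. It makes at most $LM$ calls.

**Cascade procedure**

0. Set $Z_0=1$. The only survivor of stage $0$ is $[N]$.
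1. For $j=1,\dots,L$:
   - if stage $j-1$ has no survivors, or if $jb>N$, set $Z_j=\dots=Z_L=0$ and go to 2;
   - make $M$ independent trials. In each, pick a survivor of stage $j-1$ uniformly at random, delete $b$ of its elements uniformly at random, and call the solver on the resulting set;
   - let the survivors of stage $j$ be the trial sets that are support sets, counted with multiplicity, and set $Z_j=Z_{j-1}\cdot(\text{number of survivors})/M$.
2. If $Z_1=0$, return $\hat\varepsilon=1$. Otherwise, return the unique solution $\hat\varepsilon\in(0,1)$ of

$$
\frac\beta L\sum_{j=1}^L Z_j\,(1-\hat\varepsilon)^{-jb}=1. \tag{5}
$$

The first main result is as follows.

*Theorem 1:* Suppose that Assumption 1 holds.

(a) For all $b,L,M$ and every $\mathsf P$, the cascade procedure satisfies (4).

(b) Let $\alpha,\eta\in(0,1)$, and take $b=1$, $L=N$ and

$$
M\ge\frac{128\,N\ln(1/\alpha)}{\beta\eta^2}.
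$$

Then, for every sample,

$$
\Pr\nolimits_\omega\{\hat\varepsilon\le\varepsilon(s_N^*)+\eta\}\ge1-\alpha .
$$

■

*Remark 1:* The procedure does not estimate $s_N^*$, and $\hat\varepsilon$ can be much smaller than $\varepsilon(s_N^*)$. This is why Theorem 1 is compatible with the hardness of finding support sets. Note also that validity holds for every population size. The worst-case requirement on $M$ concerns only the quality of the certificate. ■

Deleting larger blocks reduces the dependence on $N$. In the next theorem, the parameter $R$ sets the budget.

*Theorem 2:* Suppose that Assumption 1 holds. Let $R\ge2$ and $\alpha,\eta\in(0,1/2]$, and set

$$
\ell=\lfloor\log_2N\rfloor+1,\qquad L=\Big\lceil\frac{4\ln(4R)}\eta\Big\rceil,\qquad M=\lceil1024\,LR\ln(1/\alpha)\rceil .
$$

Run the cascade procedure for $b=1,2,4,\dots,2^{\ell-1}$, with $\beta/\ell$ in place of $\beta$, and let $\hat\varepsilon$ be the smallest output. This takes at most $\ell LM$ calls and satisfies (4). Moreover, for every sample such that $k:=\max\{s_N^*,2L/\eta\}\le N/4$,

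$$
\Pr\nolimits_\omega\Big\{\hat\varepsilon\le(1+2\eta)\,\rho\,\frac kN\Big\}\ge1-\alpha,
\qquad \rho:=\max\Big\{1,\frac{\ln(\ell L/\beta)}{\ln R}\Big\}.
$$

■

In particular, for fixed $\alpha$ and $\eta$, the value $\rho=1$ is reached with $1/\beta$ times a polynomial in $\ln N$ and $\ln(1/\beta)$ calls.

We turn to what no procedure can do.

*Theorem 3:* Let $1\le k\le N$ and $Q\ge1$ be integers, let $\alpha\in(0,1/3)$, and set $\lambda=\ln((Q+1)/\alpha^2)$. There are a distribution $\mathsf P$ and a program with an exact solver, depending only on $N,k,Q,\alpha$, such that the following holds for every black-box procedure that makes at most $Q$ calls.

(a) If the procedure returns a subset of $[N]$, then, with probability at least $1-2\alpha$, we have $s_N^*\le k$ and yet the procedure fails to return a support set of size below $Ne^{-\lambda/k}$.

(b) If the procedure returns a certificate $\hat\varepsilon$ and is valid, then, with probability at least $1-3\alpha$, we have $s_N^*\le k$ and yet

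$$
\ln\frac1{1-\hat\varepsilon}\ \ge\ \frac kN\cdot\frac1\lambda\,\ln\frac{\alpha}{\beta(Q+1)} .
$$

■

By part (a), as long as $Q+1\le\alpha^22^k$, a search may find no support set of size below $N/2$. In that case (3) certifies nothing below $1/2$. Part (b) covers all certificates, whether or not they are based on support sets. Combined with Theorem 2, it gives the trade-off between confidence and computation.

*Corollary 1:* Fix $a>0$ and allow $Q=\lfloor\beta^{-a}\rfloor$ calls. Let $\beta\to0$, with $\ln\ln N=o(\ln(1/\beta))$, $\ln(1/\beta)=o(k)$ and $k=o(N)$.

(a) There are valid procedures that, on every sample with $s_N^*\le k$, return

$$
\hat\varepsilon\le\big(\max\{1,1/a\}+o(1)\big)\,k/N
$$

with probability tending to one.

(b) There are distributions and programs with exact solvers on which, for any valid procedures, with probability tending to one, $s_N^*\le k$ and

$$
\hat\varepsilon\ge\big(\max\{1,1/a-1\}-o(1)\big)\,k/N .
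$$

■

## III. PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem 1(a)

We use the convention $0\cdot\infty=0$. Fix $I\subseteq[N]$ with $|I|=N-m$, $m\ge1$. If $x_I=x_N^*$, then $x_I$ satisfies the $m$ omitted scenarios, by Assumption 1. Given the scenarios in $I$, the probability that $x_I$ satisfies them is $(1-\mathsf V(x_I))^m$. Hence

$$
\mathbb E\big[\mathbf 1\{x_I=x_N^*\}(1-\mathsf V(x_N^*))^{-m}\big]\le1 .
$$

Let $p_m$ be the fraction of support sets among the sets of size $N-m$. Averaging over $I$ gives

$$
\mathbb E\big[p_m\,(1-\mathsf V(x_N^*))^{-m}\big]\le1. \tag{6}
$$

Now fix the sample and let $jb\le N$. For a function $\phi$ on sets, let $\mu_j(\phi)$ be $Z_j$ times the average of $\phi$ over the survivors of stage $j$, or zero if there are none. By the update rule for $Z_j$,

$$
\mu_j(\phi)=\frac{Z_{j-1}}M\sum_{\text{trial sets }J}\phi(J)\,\mathbf 1\{x_J=x_N^*\}.
$$

Given the earlier stages, this has mean $\mu_{j-1}(\phi')$, where $\phi'(I)$ is the average of $\phi(J)\mathbf 1\{x_J=x_N^*\}$ over all $J$ obtained by deleting $b$ elements from $I$.

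Iterating from $\phi=1$, we see that $\mathbb E_\omega Z_j$ is the probability that $j$ successive uniform deletions of $b$ elements from $[N]$ all produce support sets. The last set in this chain is uniform among those of size $N-jb$, so $\mathbb E_\omega Z_j\le p_{jb}$.

By (6), the random variable

$$
E=\frac1L\sum_{j=1}^LZ_j\,(1-\mathsf V(x_N^*))^{-jb}
$$

therefore has mean at most one. If $\mathsf V(x_N^*)>\hat\varepsilon$, then $\hat\varepsilon<1$ solves (5), and so $E>1/\beta$. Markov's inequality gives (4). ■

### B. A lower-tail bound for the cascade

Fix the sample. Let $\mathcal S$ be the family of stable support sets, which contains $[N]$ and is closed under taking supersets. Let $q_m$ be the fraction of the sets of size $N-m$ that belong to $\mathcal S$. Counting the supersets of a smallest member gives, for $m\le N-s_N^*$,

$$
q_m\ \ge\ \frac{\binom{N-m}{s_N^*}}{\binom N{s_N^*}}=\prod_{i=0}^{m-1}\Big(1-\frac{s_N^*}{N-i}\Big). \tag{7}
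$$

An individual $Z_j$ can fall far below $q_{jb}$, because the population may be taken over by sets that later lead nowhere. The next lemma shows that this is unlikely to matter before the sum in (5) has reached its target. The required population size does not involve the fractions $q_m$, which can be exponentially small.

*Lemma 1:* Let $Lb\le N$, $z\ge1$ and $\Sigma=\sum_{j=1}^Lq_{jb}z^j$. If $1\le B\le(1-\gamma)\Sigma$ for some $\gamma\in(0,1)$, then

$$
\Pr\nolimits_\omega\Big\{\sum_{j=1}^LZ_jz^j<B\Big\}\le\exp\Big(-\frac{\gamma^2M}{16zB}\Big).
$$

*Proof:* For a set $I$ of size $N-jb$, $0\le j\le L$, define

$$
H(I)=\sum_{r=0}^{L-j}z^r\Pr\{I\setminus D_r\in\mathcal S\},
$$

where $D_r$ is a uniformly random subset of $I$ of size $rb$. If $I\notin\mathcal S$, then no subset of $I$ is in $\mathcal S$, and $H(I)=0$. For $j<L$,

$$
H(I)=\mathbf 1\{I\in\mathcal S\}+z\,\mathbb E\,H(I\setminus D_1). \tag{8}
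$$

We first show that

$$
H(I)\le1+\Sigma. \tag{9}
$$

Draw a uniform subset $D$ of $[N]$ of size $rb$. Enlarge $D\cap I$ to size $rb$ by adding uniformly chosen elements of $I$. By symmetry, the result is distributed as $D_r$, and under this coupling $I\setminus D_r\subseteq[N]\setminus D$. Since $\mathcal S$ is closed under supersets, $\Pr\{I\setminus D_r\in\mathcal S\}\le q_{rb}$. Summing over $r$ proves (9).

Next, set

$$
W_j=Z_jz^j,\qquad T_j=W_1+\dots+W_j,\qquad T_0=0.
$$

Let $F_j\ge0$ be $W_j$ times the average of $H(I)-\mathbf 1\{I\in\mathcal S\}$ over the survivors of stage $j$, or zero if there are none. Then $F_0=\Sigma$ and $F_L=0$. Define also

$$
Y_j=\frac{zW_{j-1}}M\sum_{\text{trial sets }J\text{ of stage }j}H(J),
$$

with $Y_j=0$ if the cascade has stopped. Every trial set with $H(J)>0$ survives, so $Y_j$ equals $W_j$ times the average of $H$ over the survivors. Hence $Y_j\le W_j+F_j$, that is,

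$$
T_j+F_j\ge T_{j-1}+Y_j. \tag{10}
$$

Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ stages. By (8), $\mathbb E_{j-1}Y_j=F_{j-1}$. By (9), $Y_j$ is conditionally a sum of $M$ i.i.d. terms in $[0,c_j]$, where

$$
c_j=zW_{j-1}(1+\Sigma)/M .
$$

For $t>0$ and $0\le y\le c_j$ we have $e^{-ty}\le1/(1+ty)\le1-ty/(1+tc_j)$. Applying this to each term yields

$$
\mathbb E_{j-1}\,e^{-tY_j}\le\exp\Big(-\frac{t}{1+tc_j}F_{j-1}\Big). \tag{11}
$$

Let $C=z(1+\Sigma)(1+B)/M$ and fix $\tau>0$. On the event $\{T_{j-1}<B\}$,

$$
c_1+\dots+c_j=z(1+\Sigma)(1+T_{j-1})/M\le C .
$$

Set $1/t_0=1/\tau+C$ and, on this event, $1/t_j=1/t_0-(c_1+\dots+c_j)$. Then $t_j$ is determined by the first $j-1$ stages, and

$$
t_{j-1}=\frac{t_j}{1+t_jc_j}\le t_j\le\tau .
$$

Define $G_j=\exp(-t_j(T_j+F_j))$ if $T_j<B$, and $G_j=0$ otherwise. Since $T_j$ is nondecreasing, (10) and (11) give

$$
\mathbb E_{j-1}G_j\le\mathbf 1\{T_{j-1}<B\}\exp(-t_jT_{j-1}-t_{j-1}F_{j-1})\le G_{j-1}.
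$$

Now $G_0=e^{-t_0\Sigma}$, while $G_L\ge e^{-\tau B}\,\mathbf 1\{T_L<B\}$ because $F_L=0$. Therefore

$$
\Pr\nolimits_\omega\{T_L<B\}\le\exp\Big(\tau B-\frac{\tau\Sigma}{1+\tau C}\Big).
$$

Choose $\tau$ so that $1+\tau C=\sqrt{\Sigma/B}$. The exponent becomes $-(\sqrt\Sigma-\sqrt B)^2/C$. The lemma follows from $\sqrt\Sigma-\sqrt B\ge\gamma\sqrt\Sigma/2$ and $C\le4z\Sigma B/M$. ■

### C. Proof of Theorem 1(b)

Let $\theta=1-\varepsilon(s_N^*)$. If $\theta\le\eta$, there is nothing to prove. Otherwise $s_N^*<N$, and we set

$$
z=\frac1{\theta-\eta/2}\le\frac2\theta,\qquad B=\frac N\beta,\qquad\gamma=\frac{\eta}{2\theta}.
$$

Since $\theta z>1$, we have $z^m\ge\theta z\cdot\theta^{-m}$ for $m\ge1$. Thus (7) and (3) give $\Sigma\ge\theta zB=B/(1-\gamma)$. Also $\gamma^2/z\ge\eta^2/8$.

By Lemma 1, $\sum_jZ_jz^j\ge N/\beta$ except with probability at most

$$
\exp\big(-\eta^2\beta M/(128N)\big)\le\alpha .
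$$

When this inequality holds, (5) gives $\hat\varepsilon\le1-1/z=\varepsilon(s_N^*)+\eta/2$. ■

### D. Proof of Theorem 2

Validity follows from Theorem 1(a) and a union bound over the $\ell$ runs.

Consider the run whose block size satisfies $N/(2k)<b\le N/k$. Since $k\ge2L/\eta$, we have $Lb\le\eta N/2$. Set

$$
\varepsilon_0=(1+2\eta)k/N\le1/2,\qquad z=(1-\varepsilon_0)^{-b}\le4^{\varepsilon_0b}\le16 .
$$

For $m\le Lb$, each factor in (7) is at least $1-(1+\eta)k/N$. Since $\ln\frac{1-v}{1-w}\ge w-v$ for $0\le v\le w<1$, it follows that

$$
q_{jb}z^j\ge e^{jb\eta k/N}\ge e^{j\eta/2},\qquad j=1,\dots,L.
$$

The terms with $j\ge L/2$ are therefore each at least $4R$, and $\Sigma\ge2LR$. Apply Lemma 1 with $B=LR$ and $\gamma=1/2$. Except with probability at most $\exp(-M/(1024LR))\le\alpha$, some $j$ satisfies $Z_jz^j\ge R$.

For this $j$, using $Z_j\le1$ and $\rho\ge1$,

$$
Z_j(1-\varepsilon_0)^{-\rho jb}\ \ge\ (Z_jz^j)^\rho\ \ge\ R^\rho\ \ge\ \ell L/\beta .
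$$

Comparison with (5), in which $\beta$ is replaced by $\beta/\ell$, gives $\hat\varepsilon\le1-(1-\varepsilon_0)^\rho\le\rho\varepsilon_0$. ■

### E. Proof of Theorem 3

Let $\mathsf P$ be uniform on $\Delta=[0,1)$, so that the scenarios are almost surely distinct. Set $n=\lceil Ne^{-\lambda/k}\rceil$, and note that $1\le n\le N$ and $N-n\le N\lambda/k$. In the programs below, a decision is a subset of $\Delta$, and $\mathcal X_\delta=\{x:\delta\in x\}$.

*Reference run.* Tell the procedure that $f(x_N^*)=1$, and answer each call $I$ as follows:

- if $|I|\ge n$, the solution equals $x_N^*$, has cost $1$ and violates no scenario;
- if $|I|<n$, the solution differs from $x_N^*$, has cost $|I|/N$ and violates exactly the scenarios outside $I$.

The calls $I_1,I_2,\dots$ of this run depend on $\omega$ alone. So does its output, which we denote by $I_0$ in case (a) and by $\bar\varepsilon$ in case (b).

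*A program with a hidden support set.* Let $p=\min\{1,1/(\alpha\binom Nk)\}$. Call a set of $k$ points a *trigger* if the fractional part of its sum is less than $p$. The decisions are:

- the finite sets $x$ with $|x|<n$ that contain no trigger, with cost $|x|/N$;
- the set $\Delta$, with cost $1$.

Thus $x_I=\{\delta^{(i)}:i\in I\}$ if $|I|<n$ and these points contain no trigger, and $x_I=\Delta$ otherwise. In particular, $x_N^*=\Delta$, and every trigger in the sample is a support set.

The fractional parts of the sums over distinct $k$-subsets of $[N]$ are uniform and pairwise independent, since each subset has an index that the other lacks. If $p<1$, the number of triggers in the sample therefore has mean $1/\alpha$ and variance at most $1/\alpha$. By Chebyshev's inequality,

$$
\Pr\{s_N^*>k\}\le\alpha, \tag{12}
$$

and this is trivially true if $p=1$.

A fixed $I$ with $|I|<n$ satisfies $|I|<Ne^{-\lambda/k}$. It contains a trigger with probability at most

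$$
p\binom{|I|}k\le\frac1\alpha\Big(\frac{|I|}N\Big)^k\le\frac{e^{-\lambda}}\alpha=\frac\alpha{Q+1}.
$$

Hence, with probability at least $1-\alpha$, none of the sets $I_r$ of size below $n$ contains a trigger. On this event the actual run coincides with the reference run, and in case (a) the output $I_0$ can be a support set only if $|I_0|\ge n$. Together with (12), this proves (a).

*A program with an unreliable solution.* Fix $v\in(0,1)$, and let $U_1,U_2,\dots\subseteq\Delta$ be independent events of probability $v$. The decisions are now:

- all finite sets $x$ with $|x|<n$, with cost $|x|/N$;
- the sets $\Delta\setminus U_j$, with cost $1$ and ties broken in favor of the smallest $j$;
- the set $\Delta$, with cost $2$.

Fix $\omega$. Let $\mathcal I$ consist of $[N]$ and of the calls of the reference run that have size at least $n$. Say that $j$ is *eligible* if, for some $I\in\mathcal I$, no scenario in $I$ falls in $U_j$. Say that $j$ is *good* if none of the $N$ scenarios falls in $U_j$.

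The indicators $\mathbf 1\{\delta^{(i)}\in U_j\}$ are i.i.d. over the pairs $(i,j)$. Each $j$ is good with probability $(1-v)^N$ and eligible with probability at most $(Q+1)(1-v)^n$, and every good index is eligible. So the first eligible index is good with probability at least

$$
(1-v)^{N-n}/(Q+1).
$$

When the first eligible index $j$ is good, $x_I=\Delta\setminus U_j$ for all $I\in\mathcal I$. The actual run then coincides with the reference run, and $\mathsf V(x_N^*)=v$. Validity on this program therefore forces

$$
\Pr\nolimits_\omega\{\bar\varepsilon<v\}\le\beta(Q+1)(1-v)^{-(N-n)}. \tag{13}
$$

If $\beta(Q+1)\ge\alpha$, part (b) follows from (12) alone. Otherwise, choose $v$ so that $\ln\frac1{1-v}$ equals the right-hand side in (b). Since $N-n\le N\lambda/k$, the right-hand side of (13) is at most $\alpha$.

Return to the program with the hidden support set. There $\hat\varepsilon=\bar\varepsilon$ with probability at least $1-\alpha$, so $\hat\varepsilon\ge v$ with probability at least $1-2\alpha$. Combining this with (12) proves (b). ■

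*Remark 2:* Stability cannot be dropped from the definition of $s_N^*$ in Theorems 1 and 2. Let $k<N$, and consider the inexact solver that returns $\Delta$ on lists of length $N$ and on lists that form a trigger, and returns the set of listed points otherwise. Costs are $1$ and $|x|/N$, respectively. A support set of size $k$ exists with probability at least $1-\alpha$.

Except with probability at most $Qp$, the answers to $Q$ calls are those of the reference run with $n=N$. The same answers are produced by the exact program whose decisions are all finite sets, with cost $|x|/N$, and there $\mathsf V(x_N^*)=1$. So, with the inexact solver, a valid procedure returns $\hat\varepsilon=1$ with probability at least $1-\beta-Q/(\alpha\binom Nk)$. ■

### F. Proof of Corollary 1

For (a), apply Theorem 2 with $R=Q^{1-\eta}$ and fixed $\alpha,\eta$. Since $\ell=Q^{o(1)}$ and $L=O(\ln Q)$, eventually $\ell LM\le Q$ and $2L/\eta\le k\le N/4$. Also $\rho\to\max\{1,1/(a(1-\eta))\}$. Now let $\alpha,\eta\to0$ sufficiently slowly.

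For (b) with $a<1/2$, apply Theorem 3(b) with $\alpha\to0$ sufficiently slowly. Its right-hand side is $(1/a-1+o(1))k/N$. This tends to zero, so $\hat\varepsilon$ obeys the same asymptotic lower bound.

For $a\ge1/2$, take $\mathsf P$ uniform on $[0,1)$ and decisions $[0,c]\cup F$ with $|F|<k$. The cost is $c$, with ties broken in favor of smaller $|F|$. The optimal $c$ is the $k$-th largest scenario, so $s_N^*\le k$ and $\mathsf V(x_N^*)$ has the Beta$(k,N-k+1)$ distribution. Thus $N\mathsf V(x_N^*)/k\to1$ in probability, and (4) gives the claim. ■

## IV. EXAMPLES

The programs used for the lower bounds are identification problems of the form (1). Take $(u,y)=(\delta,0)$ and, for each decision $x$, the central line

$$
g_x(u)=\begin{cases}f(x)&\text{if }u\in x,\\ 3&\text{otherwise.}\end{cases}
$$

On a nonempty data set, the smallest admissible $h$ for $g_x$ is $f(x)\le2$ if $x$ contains all the inputs, and $3$ otherwise. With the same tie-breaking, (1) therefore selects $g_{x_I}$ and $h=f(x_I)$, and this IPM mispredicts exactly when $u\notin x_I$. The residuals reveal only the cost and the violated scenarios. Hence Theorem 3 and Corollary 1(b) hold even if validity is required only for constant-width IPMs with arbitrary classes of central lines.

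For a numerical instance, take the program with a hidden support set, with $N=10^4$, $k=100$, $\alpha=0.01$ and $Q+1=10^9$, so that $n=7414$. With probability at least $0.98$, a support set of $100$ points exists, and yet a search with $Q$ calls finds none with fewer than $7414$. Formula (3) then certifies nothing below $0.74$.

Now let $\beta=10^{-6}$, and run the cascade with $L=10$ and $M=1$ for the $14$ dyadic block sizes, each with $\beta/14$ in place of $\beta$. This takes at most $140$ calls and is valid by Theorem 1(a). For $b=2048$ the first trial always survives, because $N-b\ge n$. Hence

$$
\hat\varepsilon\le\frac{\ln(1.4\cdot10^8)}{2048}<0.01 .
$$

The large support sets that defeat the search are the ones that produce the certificate.

Our last example shows that, for a smooth model class, the cascade can do much better than even the smallest support set. Let $u$ be uniform on $[0,1)$, viewed as a circle, let $y=0$, and use a sinusoid with tunable phase,

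$$
g(u)=1+\cos2\pi(u-\varphi).
$$

The exact solution of (1) places $\varphi$ at the midpoint of the longest gap between the observed inputs, and its violation probability is the length $\Gamma_N$ of that gap. It is classical that $\mathbb E\Gamma_N=(1+\frac12+\dots+\frac1N)/N$ and that $N\Gamma_N/\ln N\to1$ in probability.

A support set can leave no gap longer than $\Gamma_N$, so $s_N^*\ge1/\Gamma_N$. Thus $\varepsilon(s_N^*)\ge1/(N\Gamma_N)$, which is about $1/\ln N$, whereas the true violation probability is about $(\ln N)/N$.

Apply instead the procedure of Theorem 2. Fix $\gamma\in(0,1/4)$ and, for large $N$, consider the run with

$$
\frac{\gamma N}{2(1+\ln N)}<b\le\frac{\gamma N}{1+\ln N}.
$$

A first-stage trial fails only if its solution violates one of the $b$ deleted points. Hence $\mathbb E(1-Z_1)\le b\,\mathbb E\Gamma_{N-b}\le2\gamma$. By Markov's inequality, $Z_1\ge1/2$ with probability at least $1-4\gamma$, and in that case (5) gives

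$$
\hat\varepsilon\le\frac{\ln(2\ell L/\beta)}{b}\le\frac{2(1+\ln N)}{\gamma N}\,\ln\frac{2\ell L}\beta .
$$

With the other parameters fixed, $O(\ln N)$ solver calls thus certify this IPM to within a factor $O(\ln\ln N)$ of its true violation probability, with no data set aside for validation.
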